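# Geometric gaps and loss of power in bootstrap control of the false discovery rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Romano, Shaikh and Wolf (Test 17:417–442, 2008) control the false discovery rate at level $\alpha$ by a stepdown procedure whose critical values are computed recursively from the bootstrap. This paper asks what the recursion produces when the number $s$ of hypotheses is large. We consider normal statistics, or $t$-statistics with bounded kurtosis and growing sample size. All but a vanishing fraction of the correlations are assumed to be at most some $\rho<1$ ($\rho<1/2$ for one-sided tests). We show that all but $o(s)$ of the critical values equal $-\infty$. The others cluster at the ranks $(1-\alpha)^k s$, and for each fixed $k\ge1$ the cluster contains a value tending to $+\infty$. Hence only $o(s)$ hypotheses are rejected when the standardized effects are bounded, however large the bound. For normal statistics that are independent, or two-sided with any common correlation in $(0,1)$, the effect size that the procedure needs is to first order the one needed under control of the familywise error rate.

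**Keywords** Bootstrap · Critical values · False discovery rate · Power · Stepdown procedure

**Mathematics Subject Classification** 62J15 · 62G09 · 62G20

## 1 Introduction

Suppose that $s$ null hypotheses are to be tested at once. The main reason to control the false discovery rate (FDR) rather than the familywise error rate (FWER) is power for large $s$. With independent normal statistics, control of the FWER calls for standardized effects of size $\sqrt{2\log s}$. If a fixed proportion of the hypotheses is false, the procedure of Benjamini and Hochberg (1995), henceforth BH, needs only effects of constant size.

Romano et al. (2008), henceforth RSW, seek further power by estimating the joint distribution of the statistics. Their critical values are computed one at a time, starting from the least significant rank. Each is as small as possible subject to a bound on the bootstrap FDR in one configuration of true and false hypotheses. They prove asymptotic validity for fixed $s$ under exchangeability, report good power at $s=50$, and leave large $s$ for future work.

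We ask what sequence of critical values this recursion produces. One might expect a smooth monotone sequence that exhausts the level in every configuration. We find long runs of the value $-\infty$, separated by high barriers at the ranks $(1-\alpha)s,(1-\alpha)^2s,\ldots$. The results are as follows.

- The pattern holds for normal statistics whenever all but a vanishing fraction of the correlations are at most $\rho<1$, or $\rho<1/2$ for one-sided tests (Theorem 1). Under the same condition it holds for Efron's bootstrap of $t$-statistics with bounded kurtosis, as the sample size and $s$ grow at any relative rate (Theorem 2). Against bounded standardized effects, the proportion of rejections then tends to zero.
- In the same normal model, forcing the critical values to be monotone and bounded below does not restore power (Theorem 3).
- For two-sided normal statistics with common correlation in $(0,1)$, each barrier is asymptotic to the single-step FWER critical value (Theorem 4).
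- For independent statistics and rational $\alpha$, only $O(\log s)$ critical values are finite. Beyond a fixed rank, we find the exact positions of the barriers, and their heights up to an exponentially small error (Theorem 5).

Section 2 fixes notation and Sect. 3 reviews related work. Section 4 explains the mechanism in an example. Section 5 treats general dependence, and Sect. 6 contains the sharp results. Section 7 lists what remains open.

## 2 Setup and notation

Fix $\alpha\in(0,1)$ and put $x_k=(1-\alpha)^k$. Large values of the statistic $T_i$ count against $H_i$. Given critical values $d_1,\ldots,d_s\in[-\infty,\infty)$, the *comparison of rank $r$* is passed if the $r$th largest statistic is at least $d_r$. The stepdown procedure rejects the hypotheses with the $R$ largest statistics, where $R$ is the number of comparisons passed before the first failure. We set $d_{s+1}=+\infty$. The false discovery proportion (FDP) is the number of true hypotheses rejected divided by $\max\{R,1\}$, and the FDR is its mean.

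Let $Q$ be the law of the resampled statistics $(T_1^*,\ldots,T_s^*)\in\mathbb R^s$. For $0\le m<s$, let $K_m$ index the $s-m$ smallest observed statistics, and put

$$N_m(c)=|\{i\in K_m:T_i^*\ge c\}|.$$

In *configuration $m$*, the hypotheses outside $K_m$ are treated as false and already rejected. The comparison of rank $r>m$ is then passed if and only if

$$N_m(d_r)\ge r-m. \tag{1}$$

Let $R_m(c)$ be the total number of rejections in this configuration when $c$ is used in place of $d_{m+1}$. For $m=s-1,\ldots,0$, define

$$\Psi_m(c)=E_Q\left[\frac{R_m(c)-m}{\max\{R_m(c),1\}}\right],\qquad d_{m+1}=\inf\{c\in\mathbb R:\Psi_m(c)\le\alpha\}. \tag{2}$$

This is rule (17) of RSW, read with their Remark 1; our $d_r$ is their $\hat c_{n,s-r+1}$. Three facts follow directly from (2).

- **(F1)** $d_{m+1}=-\infty$ if and only if $\Psi_m(-\infty)\le\alpha$. In particular, this holds for $m\ge(1-\alpha)s$.
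- **(F2)** If $d_{m+1}<c$, then $\Psi_m(c)\le\alpha$.
- **(F3)** If $Q\{\max_iT_i^*\ge c\}\le\alpha$, then $d_r\le c$ for all $r\le s$.

In the *normal model*, $\Sigma$ is a correlation matrix and $Z\sim N(0,\Sigma)$. In the one-sided case, $T_i=h_i+Z_i$, the hypothesis is $H_i:h_i\le0$, and $Q$ is the law of $Z$. In the two-sided case, $T_i=|h_i+Z_i|$, the hypothesis is $H_i:h_i=0$, and $Q$ is the law of $(|Z_1|,\ldots,|Z_s|)$. This is the large-sample form of testing means, with standardized effects $h_i$.

We fix a number $\rho$ with

$$0<\rho<1\ \text{ (two-sided case)},\qquad 0<\rho<1/2\ \text{ (one-sided case)}, \tag{3}$$

and measure dependence by

$$\omega=s^{-2}\,|\{(i,j):\Sigma_{ij}>\rho\}|.$$

Diagonal pairs are counted, so $\omega\ge1/s$. The standard normal survival function is $\bar\Phi$.

## 3 Previous work on recursively defined critical values

The recursion goes back to Troendle (2000), who worked under normal theory. Somerville (2004) tabulated critical values of this kind subject to a chosen minimum critical value, and observed numerically that this choice affects power. Under independence, the first finite value produced by (2) is the critical value of Benjamini and Liu (1999) at the same rank.

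Related systems of equations for stepup and step-up-down tests under independence appear in Kwong and Wong (2002) and Finner et al. (2012). The latter authors report that their system is numerically extremely sensitive. This observation and Somerville's are the closest precedents known to us. We know of no earlier description of the solution of (2) for large $s$.

Several discussants of RSW touch on the question. Ferreira and van de Wiel (2008) ask about alternatives near the null. Guo (2008) warns that errors in early critical values may propagate. Sarkar and Heller (2008) write the critical values as a monotone sequence. They also compare the method with augmentation (van der Laan et al. 2004), which enlarges the rejection set of an FWER procedure by a fixed proportion.

Stepping down does not in itself cost much power. The stepdown procedure of Gavrilov et al. (2009) is valid under independence and follows the asymptotically optimal rejection curve of Finner et al. (2009). The loss established below comes from the recursion.

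## 4 Motivation for the results

Take $s=50$ and $\alpha=0.1$, as in the simulations of RSW, and let the $T_i^*$ be i.i.d. and continuous. By (F1), $d_{46}=\cdots=d_{50}=-\infty$. In configuration 44 there are six true hypotheses, and passing one comparison rejects them all. The tail probability $a$ of $d_{45}$ therefore solves $(6/50)\{1-(1-a)^6\}=0.1$, so $a=0.258$.

In configuration $44-j$, this comparison fails with probability $v_j=P\{\mathrm{Bin}(6+j,a)\le j\}$. As long as no new finite value has appeared,

$$\Psi_{44-j}(-\infty)=v_j\frac{j}{44}+(1-v_j)\frac{6+j}{50}.$$

For $j=1,2,3,4$, this equals $0.090$, $0.085$, $0.088$ and $0.1005$. Hence $d_{44}=d_{43}=d_{42}=-\infty$, while $d_{45}$ and $d_{41}$ are finite.

The mechanism is general. When a critical value is chosen, it is compared with the *largest* of many null statistics, so it must be high to have any effect. In later configurations it is compared with lower order statistics, and it soon stops the procedure almost surely. A barrier at rank $t$ thus holds the FDP near $1-m/t$. The recursion has nothing to do until $m$ falls to $(1-\alpha)t$, and there it builds the next barrier.

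The cost grows with $s$. For $s=10{,}000$, the same first step shows that the 9,000th smallest $p$-value must be at most $1-1001^{-1/1001}\approx0.0069$. The BH critical value at that rank is $0.09$.

## 5 General dependence

### 5.1 The normal model

**Theorem 1** *Consider the normal model, with $\rho$ as in (3). For each $k\ge0$ there are positive constants $\gamma,\kappa,\omega_0$, depending only on $(\alpha,\rho,k)$, with the following property. If $\omega\le\omega_0$, then, for every ordering of the observed statistics,*

(i) *$d_r=-\infty$ whenever $x_{k+1}+\omega^\gamma\le r/s\le x_k-\omega^\gamma$;*

(ii) *$d_r\ge\kappa\sqrt{\log(1/\omega)}$ for some $r$ with $|r/s-x_{k+1}|\le\omega^\gamma$.*

The proof uses three lemmas. The first shows that a barrier creates a gap, and that the gap forces another barrier. It holds for every law $Q$.

**Lemma 1** *Let $0<x\le1$, $y=(1-\alpha)x$ and $4/s\le\epsilon\le\alpha y/2$. Suppose that $d_t\ge L$ for some $t\le s+1$ with $|t-xs|\le\epsilon s/4$, and that $E_QN_0(L)\le\epsilon^2s/8$.*

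(a) *Then $d_r=-\infty$ for $(y+\epsilon)s+1\le r\le(x-\epsilon)s+1$.*

(b) *Let $m=\lfloor(y-2\epsilon)s\rfloor$. If also $Q\{N_m(M)<4\epsilon s\}<\epsilon$, then $d_r\ge M$ for some $r$ with $|r-ys|\le2\epsilon s$.*

*Proof* (a) Let $(y+\epsilon)s\le m\le(x-\epsilon)s$. By (1), the event $R_m(-\infty)\ge t$ implies $N_0(L)\ge t-m\ge3\epsilon s/4$. By Markov's inequality, it has probability at most $\epsilon/6$. Outside this event, the FDP is at most

$$1-\frac mt\le1-\frac{y+\epsilon}{x+\epsilon/4}=\frac{\alpha x-3\epsilon/4}{x+\epsilon/4}\le\alpha-\frac{3\epsilon}5.$$

So $\Psi_m(-\infty)<\alpha$, and (F1) applies.

(b) Suppose that $d_r<M$ for all $r$ with $m<r<(y+\epsilon)s+1$. These ranks satisfy $|r-ys|\le2\epsilon s$ and $r-m\le4\epsilon s$. On the event $N_m(M)\ge4\epsilon s$, all their comparisons are passed, even with $M$ in place of $d_{m+1}$. By (a), we then have $R_m(M)\ge(x-\epsilon)s$, and the FDP is at least

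$$1-\frac{y-2\epsilon}{x-\epsilon}=\frac{\alpha x+\epsilon}{x-\epsilon}\ge\alpha+\epsilon.$$

Hence $\Psi_m(M)>(\alpha+\epsilon)(1-\epsilon)\ge\alpha$. This contradicts (F2). □

**Lemma 2** *Let $\rho$ satisfy (3), and let $Z_1,\ldots,Z_\ell$ be jointly normal, with standard marginals and correlations at most $\rho$. Put $T_i^*=Z_i$ in the one-sided case and $T_i^*=|Z_i|$ in the two-sided case. There are $\kappa',\nu',\ell_0>0$, depending only on $\rho$, such that*

$$P\Big\{\max_{i\le\ell}T_i^*<\kappa'\sqrt{\log\ell}\Big\}\le\ell^{-1-\nu'}\qquad\text{for }\ell\ge\ell_0.$$

*Proof* Let $U_0,\ldots,U_\ell$ be independent standard normal variables. By the inequality of Slepian (1962),

$$P\{\max_iZ_i<c\}\le P\Big\{\sqrt\rho\,U_0+\sqrt{1-\rho}\max_{i\ge1}U_i<c\Big\}.$$

Let $0<t<1$ and $0<\kappa<t\sqrt{2(1-\rho)}$. Splitting according to whether $\max_{i\ge1}U_i<t\sqrt{2\log\ell}$ gives

$$P\big\{\max_iZ_i<\kappa\sqrt{\log\ell}\big\}\le\exp\{-\ell^{1-t^2+o(1)}\}+\ell^{-(t\sqrt{2(1-\rho)}-\kappa)^2/(2\rho)}. \tag{4}$$

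If $\rho<1/2$, the last exponent is below $-1$ for $t$ near one and $\kappa$ small. This settles the one-sided case.

For the two-sided case we use Theorem 2 of Latała and Oleszkiewicz (2005). It states that if a symmetric convex set $C$ has inradius $w$ and standard Gaussian measure $\mu(C)\le1/2$, then

$$\mu(uC)\le(2u)^{w^2/4}\mu(C)\qquad\text{for }0\le u\le1.$$

Write $Z_i=\langle e_i,G\rangle$, with unit vectors $e_i$ and a standard normal vector $G$. Put $w=\sqrt{(1-\rho)\log\ell}$ and $C=\{z:\max_i|\langle e_i,z\rangle|\le w\}$. This set has inradius $w$. By (4) with $t=3/4$, it has measure at most $1/2$ for large $\ell$. Taking $u=\frac12e^{-8/(1-\rho)}$ gives $P\{\max_i|Z_i|\le uw\}\le\ell^{-2}$. □

**Lemma 3** *In the normal model under (3), there are $\kappa_*,\nu,\epsilon_0>0$, depending only on $(\alpha,\rho)$, such that*

$$Q\big\{N_m\big(\kappa_*\sqrt{\log(1/\epsilon)}\big)<4\epsilon s\big\}\le\epsilon^{1+\nu}$$

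*whenever $\sqrt\omega\le\epsilon\le\epsilon_0$ and $m\le(1-\alpha)s$.*

*Proof* Put $\ell=\lfloor\alpha/(16\epsilon)\rfloor$, and let $\mathcal G$ contain at least three quarters of the tuples in $K_m^\ell$. Draw $S$ uniformly from $K_m^\ell$, independently of $T^*$.

Since $|K_m|\ge\alpha s$, on the event $N_m(M)<4\epsilon s$ the conditional probability that $\max_{i\in S}T_i^*\ge M$ is at most $4\epsilon\ell/\alpha\le1/4$. So with conditional probability at least $1/2$, both $S\in\mathcal G$ and $\max_{i\in S}T_i^*<M$. Thus, for any law $Q$,

$$Q\{N_m(M)<4\epsilon s\}\le2\max_{S\in\mathcal G}Q\Big\{\max_{i\in S}T_i^*<M\Big\}. \tag{5}$$

Now let $\mathcal G$ consist of the tuples whose pairwise correlations are all at most $\rho$. It omits a fraction at most $\ell^2\omega/\alpha^2<1/4$. The claim follows from (5) and Lemma 2, with $\kappa_*=\kappa'/2$ and $\nu=\nu'/2$. □

*Proof of Theorem 1* We show by induction that there are $\gamma_k,\kappa_k>0$ such that, for small $\omega$, some $t\le s+1$ satisfies

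$$|t/s-x_k|\le\omega^{\gamma_k},\qquad d_t\ge L:=\kappa_k\sqrt{\log(1/\omega)}.$$

For $k=0$, take $t=s+1$ and $\gamma_0=\kappa_0=1$.

Given the claim for $k$, put $g=\min\{\gamma_k/2,\kappa_k^2/8,1/2\}$ and $\epsilon=\omega^g$. For small $\omega$ we have

$$\omega^{\gamma_k}\le\epsilon/4,\qquad 4/s\le\epsilon\le\alpha x_{k+1}/2,\qquad E_QN_0(L)\le2s\,\omega^{\kappa_k^2/2}\le\epsilon^2s/8.$$

Lemma 1 therefore applies with $x=x_k$. Lemma 3 verifies the condition in part (b) for $M=\kappa_*\sqrt{g\log(1/\omega)}$. Since $2\epsilon\le\omega^{g/2}$ for small $\omega$, we obtain (i) and (ii) with $\gamma=g/2$ and $\kappa=\kappa_*\sqrt g$. Statement (ii) is the claim for $k+1$. □

**Corollary 1** *Consider a sequence of normal models with $\omega\to0$, where $\rho$ satisfies (3).*

(a) *The distance from $R/s$ to $\{x_0,x_1,\ldots\}$ tends to zero, uniformly in the data.*

(b) *If $\max_i|h_i|=o(\sqrt{\log(1/\omega)})$, then $R/s\to0$ in probability.*

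(c) *For arbitrary effects and every $\eta>0$, $P\{R\ge\eta s,\ \mathrm{FDP}>\alpha+\eta\}\to0$.*

(d) *Suppose that $\lfloor\pi s\rfloor$ hypotheses are false, each with $|h_i|\ge3\sqrt{\log s}$, and that $x_{k+1}<\pi<x_k$. Then $\mathrm{FDR}\to1-\pi/x_k$.*

*Proof* Fix $J$. Theorem 1 gives ranks $s+1=r_0>r_1>\cdots>r_J$ with $r_j/s\to x_j$ and $d_{r_j}\ge L$, where $L$ is a positive multiple of $\sqrt{\log(1/\omega)}$.

Part (a) follows from Theorem 1(i), because $d_{R+1}>-\infty$ and $J$ is arbitrary. Under the assumption of (b), the expected number of statistics at least $L$ is $o(s)$. So $P\{R\ge r_J\}\to0$ for every $J$, which proves (b).

Let $V$ count the true hypotheses with $T_i\ge L$, so that $EV=o(s)$. If $r_{j+1}\le R<r_j$, then at least $r_{j+1}-V$ rejections are correct. The FDP is then at most $1-x_{j+1}/x_j+o_P(1)=\alpha+o_P(1)$. Taking $x_J<\eta$ proves (c).

For (d), take $J>k$. By (F3), all critical values are at most $\sqrt{2\log(2s/\alpha)}$. By a union bound, all false hypotheses are therefore rejected with probability tending to one. Theorem 1(i) then gives $R/s\ge x_k-o(1)$. Also $R<r_k$ with probability tending to one, because at most $\pi s+V$ statistics reach $L$. Hence $\mathrm{FDP}\to1-\pi/x_k$ in probability. □

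**Remark 1** BH behaves differently for every $\Sigma$. Suppose that at least $\pi s$ hypotheses are false, each with $|h_i|\ge h$. If the constant $h$ is large, Markov's inequality shows that with high probability nearly all their $p$-values are at most $\alpha\pi/2$, uniformly in $s$ and $\Sigma$. BH then rejects every $p$-value at most $\alpha\pi/2$. Under Corollary 1(b), the proportion found by the RSW procedure tends to zero for all bounded effects.

**Remark 2** Part (d) concerns the configurations for which the recursion is calibrated. Even there, the limiting FDR is a sawtooth function of $\pi$, taking every value in $(0,\alpha)$. Part (c) is favorable to the procedure. When it rejects a positive proportion of the hypotheses, it bounds the FDP itself, and no exchangeability is needed.

**Remark 3** In the two-sided case, every covariance model in Sect. 7.1 of RSW has $\omega=1/s$ for $\rho=0.95$. The order $\sqrt{\log s}$ in Theorem 1(ii) is then optimal by (F3). Some condition on $\omega$ is needed. If all $T_i^*$ coincide, then $Q\{T_1^*\ge d_{m+1}\}=\min\{1,\alpha s/(s-m)\}$, and the critical values are monotone.

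### 5.2 Efron's bootstrap

Let $X_1,\ldots,X_n$ be i.i.d. vectors in $\mathbb R^s$, with means $\theta_i$, variances $\sigma_i^2>0$ and correlation matrix $\Sigma$. Their law may depend on $s$. For $H_i:\theta_i\le0$, use

$$T_i=\sqrt n\,\bar X_i/\hat\sigma_i,\qquad T_i^*=\sqrt n\,(\bar X_i^*-\bar X_i)/\hat\sigma_i^*.$$

For $H_i:\theta_i=0$, use their absolute values. A ratio with zero denominator is set to zero. Let $Q^\circ$ be the conditional law of $T^*$ under resampling with replacement. The law $Q$ in (2) is either $Q^\circ$ or the empirical law of $B=B_s\ge1$ independent draws from it.

**Theorem 2** *Let $n\to\infty$ as $s\to\infty$, and assume that $E(X_{1,i}-\theta_i)^4\le C\sigma_i^4$ for all $i$ and $s$. Suppose that $\omega\to0$ for some $\rho$ satisfying (3). If $B$ is bounded, any $\rho\in(0,1)$ is allowed in the one-sided case too. Then, for all $k\ge0$, $\delta>0$ and $M$, with probability tending to one,*

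(i) *$d_r=-\infty$ whenever $x_{k+1}+\delta\le r/s\le x_k-\delta$;*

(ii) *$d_r\ge M$ for some $r$ with $|r/s-x_{k+1}|\le\delta$.*

*Consequently, $R/s\to0$ in probability if $\max_i\sqrt n|\theta_i|/\sigma_i$ is bounded. The conclusion of Corollary 1(c) holds for arbitrary means.*

*Proof* Let $Q^N$ be the law used in the normal model with the same $\Sigma$. For fixed $\ell$ and $M$, we claim that

$$\max_{S\in\{1,\ldots,s\}^\ell}E\Big|Q^\circ\big\{\max_{i\in S}T_i^*<M\big\}-Q^N\big\{\max_{i\in S}T_i^*<M\big\}\Big|\to0. \tag{6}$$

To see this, standardize the coordinates and take maximizing tuples. Pass to any subsequence along which their correlation matrices converge. By the moment bound, the sample covariance matrices converge in probability to the same limit, and the sample fourth moments are $O_P(1)$. Conditionally on the data, Lyapunov's theorem applies to the resampled means and Chebyshev's inequality to the resampled variances. So the conditional law of $(T_i^*)_{i\in S}$ converges weakly, in probability, to its normal counterpart. The limiting maximum has no atoms, and (6) follows.

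Put $\ell=\lfloor\alpha/(16\epsilon)\rfloor$, and let $A=\{N_m(M)<4\epsilon s\}$ for a nonrandom $m\le(1-\alpha)s$. Let $\mathcal G$ consist of the tuples in $K_m^\ell$ whose pairwise correlations are at most $\rho$ and for which the absolute difference in (6) is at most $\ell^{-2}$. Among all $s^\ell$ tuples, the expected fraction violating either requirement tends to zero. Since $|K_m|\ge\alpha s$, inequality (5) applies with probability tending to one. It gives

$$Q^\circ(A)\le2(\phi_\ell+\ell^{-2}),$$

where $\phi_\ell$ is the supremum of $P\{\max_iT_i^*<M\}$ over $\ell$ normal statistics with correlations at most $\rho$.

Under (3), Lemma 2 gives $\phi_\ell=o(1/\ell)$. Markov's inequality, applied conditionally on the data, then yields

$$\lim_{\epsilon\downarrow0}\limsup_{s\to\infty}P\{Q(A)\ge\epsilon\}=0. \tag{7}$$

For any $\rho<1$, (4) gives $\phi_\ell\to0$. The conditional probability that $Q(A)>0$ is at most $BQ^\circ(A)$, so (7) also holds when $B$ is bounded.

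We now use induction on $k$, starting from $d_{s+1}=\infty$. Given $\delta$, $M$ and $\eta>0$, choose $\epsilon\le\min\{\delta,\alpha x_{k+1}\}/2$ so that the limit superior in (7) is below $\eta$. Next use (6) with $\ell=1$ and Markov's inequality to choose $L$ such that

$$\limsup_{s\to\infty}P\{E_QN_0(L)>\epsilon^2s/8\}<\eta.$$

By the induction hypothesis, with probability tending to one some $t$ has $|t-x_ks|\le\epsilon s/4$ and $d_t\ge L$. Lemma 1 gives (i) and (ii) with probability at least $1-2\eta-o(1)$, and $\eta$ is arbitrary.

Finally, for each fixed $k$, (ii) remains true for some sequences $\delta_s\to0$ and $M_s\to\infty$. We have $P\{T_i\ge M_s\}\to0$ uniformly over true hypotheses and over bounded standardized effects. The proofs of Corollary 1(b) and (c) therefore apply. □

### 5.3 Monotone critical values

An obvious response to Theorem 1 is to impose monotonicity and, following Somerville (2004), a minimum critical value $c_0\in[-\infty,\infty)$. Put $\tilde d_{s+1}=c_0$ and

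$$\tilde d_{m+1}=\max\big\{\tilde d_{m+2},\ \inf\{c:\Psi_m(c)\le\alpha\}\big\},$$

where $\Psi_m$ is now computed from the $\tilde d_r$.

**Theorem 3** *In the normal model under (3), there are $x,\kappa,\omega_0>0$, depending only on $(\alpha,\rho,c_0)$, such that $\tilde d_r\ge\kappa\sqrt{\log(1/\omega)}$ for all $r\le xs$ whenever $\omega\le\omega_0$. In particular, Corollary 1(b) holds for this procedure.*

*Proof* Let $F_m=E_Q[N_m(c_0)/\max\{m+N_m(c_0),1\}]$. This is the FDR in configuration $m$ when all critical values equal $c_0$, and $F_m\le1-m/s$.

By Lemma 3, there is a fixed $\epsilon_1\in(0,1-\alpha)$ such that $Q\{N_m(c_0)\ge4\epsilon_1s\}\ge1-\epsilon_1$ for small $\omega$ and all $m\le(1-\alpha)s$. Hence there is an $x>0$ such that $F_m>\alpha$ for $m\le2xs$. Let $m_1$ be the largest $m$ with $F_m>\alpha$. Then $2xs-1<m_1<(1-\alpha)s$, and $\tilde d_r=c_0$ for $r\ge m_1+2$.

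Put $\epsilon=\sqrt\omega$, $m=m_1-\lceil2\epsilon s\rceil$ and $M=\kappa_*\sqrt{\log(1/\epsilon)}$. For small $\omega$, we have $m\ge xs$ and $M>c_0$. Writing $N=N_{m_1}(c_0)$, we get

$$F_m\ge E_Q\frac{N}{m+N}\ge(1+2\epsilon)E_Q\frac{N}{m_1+N}>(1+2\epsilon)\alpha.$$

Suppose that $\tilde d_{m+1}<M$. On the event $N_m(M)\ge4\epsilon s$, the comparisons of ranks $m+1,\ldots,m_1+1$ are passed, and so $R_m(M)=m+N_m(c_0)$. By Lemma 3, for small $\omega$,

$$\alpha\ge\Psi_m(M)\ge F_m-\epsilon^{1+\nu}>\alpha.$$

This contradiction shows that $\tilde d_{m+1}\ge M$. Monotonicity extends the bound to all smaller ranks. Under the assumption of Corollary 1(b), only $o_P(s)$ statistics reach $M$, so $R/s\to0$ in probability. □

## 6 Sharp results in two exchangeable models

### 6.1 Common correlation

The validity theorem of RSW is stated for two-sided tests with exchangeable null statistics. In the normal model with a common positive correlation, the height of the barriers can be determined to first order. Put $\Lambda=\sqrt{2(1-\rho)\log s}$. For common correlation $\rho$, the $1-\alpha$ quantile of $\max_iT_i^*$ is asymptotic to $\Lambda$. This quantile is the single-step FWER critical value. For $k\ge1$, define the $k$th cluster by

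$$W_k=\{r:d_r>-\infty,\ |r/s-x_k|\le\alpha x_k/2\}.$$

**Theorem 4** *Consider the two-sided normal model with $\Sigma_{ij}=\rho\in(0,1)$ for $i\ne j$. For each $k\ge1$, as $s\to\infty$,*

$$\operatorname{diam}W_k\le s^{o(1)}\qquad\text{and}\qquad\max_{r\in W_k}d_r\sim\Lambda.$$

*Suppose that $\lfloor\pi s\rfloor$ hypotheses are false, each with $|h_i|=\xi\Lambda$, for fixed $\pi\in(0,1]$ and $\xi>0$. The proportion of them that is rejected tends in probability to zero if $\xi<1$, and to one if $\xi>1$.*

*Proof* By (F3), all critical values are at most $(1+o(1))\Lambda$. The statement about power then follows from the statement about $W_k$, as in Corollary 1(b).

By Theorem 1 and (F1), for large $s$ the set $W_k$ is nonempty and its elements are $x_ks+o(s)$. Moreover, every finite critical value of rank at least $\min W_k$ has its rank in $W_1\cup\cdots\cup W_k$. Put $W_0=\{s+1\}$. We prove by induction that, for every $\eta>0$ and all large $s$,

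$$\operatorname{diam}W_k\le s^\eta,\qquad\max_{r\in W_k}d_r\ge(1-\eta)\Lambda. \tag{8}$$

Assume (8) for $0,\ldots,k$. Write $T_i^*=|Y+\sigma U_i|$, where $\sigma^2=1-\rho$, $Y\sim N(0,\rho)$, and the $U_i$ are standard normal, all independent. Put $\zeta=(1-\rho)/(16\rho)$ and fix $0<\eta<\min\{\zeta,1/4\}$. Let

$$m_1=\max W_{k+1}-1,\qquad w=\lceil s^{2\eta}\rceil,\qquad m=m_1-w.$$

Let $A$ and $A'$ be the numbers of rejections in configurations $m_1$ and $m$, respectively, when all comparisons of rank at most $m_1+1$ are waived. Since $N_{m_1}\le N_m\le N_{m_1}+w$, criterion (1) gives $\min W_k-1\le A'\le A$. We claim that

$$E_Q(A-A')=o(w). \tag{9}$$

For $k=0$ we have $A=A'=s$. For $k\ge1$, choose $t\in W_k$ with $d_t\ge\Lambda/2$, and consider three cases.

*Case 1: $A<t$.* Here $A-A'\le s^\eta=o(w)$.

*Case 2: $A\ge t$ and $|Y|\le\Lambda/4$.* Here $N_{m_1}(\Lambda/2)\ge t-m_1\ge\alpha x_ks/2$. Given $Y$, this count is binomial with a success probability that tends to zero uniformly. So this case has exponentially small probability.

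*Case 3: $|Y|>\Lambda/4$ and $A'<A$.* The comparison of rank $r=A'+1$ is passed in configuration $m_1$ and fails in configuration $m$. Hence $r\in W_1\cup\cdots\cup W_k$, and $N_{m_1}(d_r)=j$ for some $j\in[r-m_1,r-m_1+w)$. There are $O(s^\eta w)$ such pairs $(r,j)$. With $n'=s-m_1$ and $\epsilon_1=\alpha x_k/2$, they all satisfy $\epsilon_1\le j/n'\le1-\epsilon_1$ for large $s$.

Fix such a pair. We may assume that $d_r>0$, since otherwise the count equals $n'$. Given $|Y|=z$, the count is binomial with success probability

$$p(z)=\bar\Phi\big((d_r-z)/\sigma\big)+\bar\Phi\big((d_r+z)/\sigma\big),$$

which increases in $z$. Where $p(z)\notin[\epsilon_1/2,1-\epsilon_1/2]$, the value $j$ has exponentially small probability. On the rest of $\{z>\Lambda/4\}$, the second term and its derivative are negligible. So $|d_r-z|$ is bounded there, and $p'(z)$ is bounded away from zero. The density of $|Y|$ is $O(s^{-\zeta})$ for $z>\Lambda/4$. Changing variables from $z$ to $p$ gives

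$$Q\{N_{m_1}(d_r)=j,\ |Y|>\Lambda/4\}\le O(s^{-\zeta})\int_0^1\binom{n'}jp^j(1-p)^{n'-j}\,dp+O(e^{-cs})=O(s^{-1-\zeta}),$$

uniformly in $(r,j)$, for some $c>0$. Since $A-A'\le s$, this case contributes $O(s^{\eta-\zeta}w)=o(w)$. This proves (9).

By (F1), $E_Q(1-m_1/A)>\alpha$. Therefore, for large $s$,

$$E_Q\Big(1-\frac m{A'}\Big)\ge E_Q\Big(1-\frac{m_1}A\Big)+\frac ws-\frac{E_Q(A-A')}{m_1}\ge\alpha+\frac w{2s}. \tag{10}$$

Put $M=(1-3\eta)\Lambda$. Given $Y$, the count $N_m(M)$ is binomial with mean at least $\alpha s\bar\Phi(M/\sigma)\ge s^{3\eta}$. Hence $Q\{N_m(M)\le w\}=o(1/s)$. If $d_r<M$ for all $m<r\le m_1+1$, then $R_m(M)=A'$ outside this event, and (10) contradicts (F2). So $d_{t'}\ge M$ for some $t'\in(m,m_1+1]$.

For bounded $Y$, the conditional mean of $N_0(M)$ is $s^{6\eta-9\eta^2+o(1)}$. Thus $Q\{N_0(M)\ge s^{6\eta}\}\to0$. If $m'+1\in W_{k+1}$ and $m'\le t'-s^{6\eta}$, then

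$$\Psi_{m'}(-\infty)\le1-m'/t'+o(1)=o(1),$$

contrary to (F1). Hence $\operatorname{diam}W_{k+1}\le w+s^{6\eta}$. Since $\eta$ can be arbitrarily small, (8) holds for $k+1$. □

### 6.2 Independence

Let the $T_i^*$ be i.i.d. with a continuous distribution, and write $a_r=Q\{T_1^*\ge d_r\}$ for the critical value on the $p$-value scale. Define

$$b_0=s,\qquad b_{k+1}=\lceil(1-\alpha)b_k\rceil-1,\qquad\delta_k=(1-\alpha)b_k-b_{k+1}\in(0,1].$$

The next result is uniform in $k$, so it reaches down to ranks of constant order.

**Theorem 5** *In this model, let $\alpha$ be rational. There is a constant $b_*$, depending only on $\alpha$, such that the following holds for every $s$ and every $k$ with $b_k\ge b_*$.*

(i) *$d_r=-\infty$ for $b_{k+1}+2\le r\le b_k$, with the possible exception of $r=b_{k+1}+2$ when $\delta_k=1$.*

(ii) *The critical value of rank $b_{k+1}+1$ is finite, and*

$$\left|(1-a_{b_{k+1}+1})^{s-b_{k+1}}-\frac{\delta_k}{b_k-b_{k+1}}\right|\le e^{-\alpha b_k/2}.$$

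*In particular, the number of finite critical values is of exact order $\log s$.*

*Proof* Let $q$ be the denominator of $\alpha$, so that $\delta_k\ge1/q$. Note that $b_k-b_{k+1}=\alpha b_k+\delta_k$. Since $\Psi_m$ is continuous, a finite $d_{m+1}$ satisfies $\Psi_m(d_{m+1})=\alpha$. All constants below depend only on $\alpha$, and $b_*$ is taken large.

For $k=0$, part (i) is (F1). For $m=b_1$ we have $\Psi_m(c)=(1-b_1/s)\,Q\{N_m(c)\ge1\}$, which gives (ii) with no error.

Let $k\ge1$, and assume the theorem for smaller indices. Put

$$b=b_k,\qquad a=a_{b+1},\qquad u=(1-a)^{s-b},\qquad\lambda=(s-b)a.$$

By (ii) for $k-1$, we have $c_1/b\le u\le c_2/b$ with $c_1,c_2>0$. Since $s-b\ge\alpha b$, it follows that $a=O(b^{-1}\log b)$ and $\lambda\sim\log b$, uniformly in $s$.

In configuration $b-j$, the comparison of rank $b+1$ fails with probability

$$v_j=P\{\mathrm{Bin}(s-b+j,a)\le j\}.$$

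This is nondecreasing in $j$, and the last binomial term gives $v_j\ge u\lambda^j/j!$. Using $v_1$ for $j\le2$ and $v_3$ for $j\ge3$, we get

$$v_j\ge u\lambda j/6\qquad(1\le j\le\lambda^2). \tag{11}$$

A union bound gives

$$1-v_j\le\binom{s-b+j}{j+1}a^{j+1}\le\{e(\lambda/j+a)\}^{j+1}\le e^{-j}\qquad(j\ge\lambda^2). \tag{12}$$

Applied to the preceding barrier, (12) shows that $Q\{R_m(-\infty)>b_{k-1}\}\le e^{-\alpha b}$ for all $m<b$. For $k=1$ this probability is zero.

Now take $m=b-j$ for $j=1,2,\ldots$ in turn, assuming that $d_r=-\infty$ for $m+2\le r\le b$. Then $R_m(-\infty)=b$ with probability $v_j$. For $j\le\lambda^2$, we have $j/b\le\alpha/2$ and $1-m/b_{k-1}\le\alpha+2j/b$. By (11),

$$\Psi_m(-\infty)\le\alpha-\frac\alpha2v_j+\frac{2j}b+e^{-\alpha b}\le\alpha-\frac jb\Big(\frac{\alpha c_1\lambda}{12}-3\Big)<\alpha.$$

For $\lambda^2<j<\alpha b$, (12) gives

$$\Psi_m(-\infty)\le\frac jb+e^{-j}\le\alpha-\frac1{qb}+e^{-\lambda^2}<\alpha.$$

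This proves (i), because the only remaining case is $j=\alpha b$, which occurs when $\delta_k=1$.

Suppose that this exceptional critical value is finite, with tail probability $a'$. Put $n'=s-b_{k+1}-1$ and $u'=(1-a')^{n'}$. Its defining equation and (12) give $\alpha\le(1-u')\alpha+e^{-\alpha b}$, so $u'\le e^{-\alpha b}/\alpha$. In configuration $b_{k+1}$, its comparison fails with probability

$$u'(1+n'a')\le u'\{1+\log(1/u')\}=O(be^{-\alpha b}).$$

In every case, therefore, $R_m(-\infty)=b$ for $m=b_{k+1}$ outside an event of probability $O(be^{-\alpha b})$. Uniformly in $c$,

$$\Psi_m(c)=(\alpha+\delta_k/b)\,Q\{N_m(c)\ge1\}+O(be^{-\alpha b}).$$

This exceeds $\alpha$ at $c=-\infty$. Setting it equal to $\alpha$ gives (ii).

Finally, the number of indices $k$ with $b_k\ge b_*$ is of order $\log s$. Each contributes one or two finite values, and fewer than $b_*$ ranks remain. □

Let $p_i$ be the upper tail probability of $T_i$ under the law of $T_1^*$, and put $D(t)=|\{i:p_i\le t\}|$. The Bonferroni procedure makes $D(\alpha/s)$ rejections.

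**Corollary 2** *Under the assumptions of Theorem 5, with $b_*$ sufficiently large, every data set satisfies*

$$D\Big(\frac\alpha s\Big)\le R\le\max\Big\{b_*,\ \frac1{1-\alpha}D\Big(\frac{2\log s}{\alpha s}\Big)\Big\}. \tag{13}$$

*In the normal model with independent coordinates, the following limits hold in probability.*

(a) *Suppose that a fixed positive proportion of the effects equal a constant $h>0$, and the rest are zero. Then $(\log R)/\sqrt{2\log s}\to h$.*

(b) *Suppose that $\lfloor s^{1-\beta}\rfloor$ effects equal $\sqrt{2\xi\log s}$, where $0<\beta<1$ and $\xi>0$, and the rest are zero. The proportion of false hypotheses rejected tends to zero if $\xi<1$, and to one if $\xi>1$.*

*Proof* The lower bound in (13) follows from (F3). If $R\ge b_*$, choose $k$ with $b_{k+1}<R\le b_k$. The comparison of rank $b_{k+1}+1$ was passed, so

$$D(a_{b_{k+1}+1})\ge b_{k+1}+1\ge(1-\alpha)R.$$

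By Theorem 5(ii), $(1-a_{b_{k+1}+1})^{s-b_{k+1}}\ge s^{-2}$. Since $s-b_{k+1}\ge\alpha s$, we get $a_{b_{k+1}+1}\le2\log s/(\alpha s)$. This proves (13).

Both thresholds in (13) correspond to normal quantiles $z\sim\sqrt{2\log s}$, and $\bar\Phi(z-h)/\bar\Phi(z)\sim e^{hz-h^2/2}$ for fixed $h$. In (a), both counts therefore have mean $\exp\{(h+o(1))\sqrt{2\log s}\}$. Their variances are at most their means, so Chebyshev's inequality applies.

In (b), if $\xi<1$, the upper count has mean $O(\log s)+o(s^{1-\beta})$. If $\xi>1$, each false hypothesis has $p_i\le\alpha/s$ with probability tending to one, and it is then rejected by (F3). □

**Remark 4** In case (a) the procedure makes $s^{o(1)}$ rejections. In case (b), BH finds almost all false hypotheses as soon as $\xi>\beta$ (Arias-Castro and Chen 2017, Theorem 2). So for $\beta<\xi<1$, the proportion found tends to one for BH and to zero for the RSW procedure.

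**Remark 5** The upper bound in (13) is an augmentation of a Bonferroni-type rule whose level is inflated by a logarithmic factor. Under independence, this limits the advantage over augmentation that Sarkar and Heller (2008) anticipated.

## 7 Conclusion

Under the dependence condition of Sect. 5, the recursion (2) places high barriers at geometrically spaced ranks and imposes no constraint between them. Each critical value is the smallest one allowed for its own configuration, but it is far too large for the configurations that follow. In the two models of Sect. 6, the effect size needed for power is, to first order, the same as under control of the FWER.

These results do not conflict with the validity theorem of RSW, in which $s$ is fixed, or with their simulations at $s=50$. They show that the gain in power seen there does not persist as $s$ grows.

Three cases remain open. The first is the exact bootstrap for one-sided tests with common correlation at least $1/2$. At correlation $1/2$, the count $N_m(0)$ is uniform on $\{0,\ldots,s-m\}$, so Lemma 3 fails; Theorem 2 covers such correlations only for a bounded number of resamples. The second is the structure of the critical values at ranks $o(s)$ under dependence. The third is the subsampling procedure of RSW, which uses a different recursion.
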